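# The Limit of the Empirical Shadow on Manifolds and its Application to Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limit of the empirical shadow when the source data lie on submanifolds. The shadow of Eckstein and Nutz projects a joint law onto the couplings of prescribed marginals. Kim recently obtained convergence rates for its plug-in estimator when the marginal transports are Lipschitz maps. For sources on submanifolds, these transports are kernels. Given compactly supported log-concave targets and many more target than source observations, we prove that the empirical kernel at a sample point converges in law to a *random* kernel, described by a family of Laguerre tessellations of one Poisson process. It equals the population kernel exactly where the second fundamental form vanishes. This holds in every dimension and codimension, with no regularity assumption on the Brenier potentials.

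We deduce that the empirical shadow is consistent under any atomless noise. In a noiseless invertible model it converges to a projection that we identify, and which can differ from the unique shadow. In transfer learning, the expected generalization error of the plug-in predictor converges to a constant, which is positive if and only if the response manifold is curved.

## 1. Introduction

In this paper we ask whether the empirical shadow estimates the shadow when mass has to split. Let $\rho$ be a joint law with marginals $\rho_1,\rho_2$, and let $\kappa_i$ be the kernel of an optimal plan from $\rho_i$ to $\mu_i$. Eckstein and Nutz [EN22] define the *shadow*
$$\mathcal S(\rho;\boldsymbol\mu)=\int\kappa_1(\cdot|x_1)\otimes\kappa_2(\cdot|x_2)\,d\rho(x_1,x_2),$$
and show that it is a $W_2$-projection of $\rho$ onto the set $\Pi(\mu_1,\mu_2)$ of couplings. Its empirical version $\mathcal S(\rho^m;\boldsymbol\mu^{\boldsymbol n})$ combines $m$ paired observations with unpaired ones [KKP26].

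Kim [Kim26] proves convergence rates for this estimator when the $\kappa_i$ are Lipschitz maps, and applies them to transfer learning. For general kernels, that paper suggests a reduction to the stability of transport plans. The related theories of vector copulas and transport ranks [FH23, GS22] are also mainly concerned with absolutely continuous data. Weak convergence of plans does not in general control their kernels [BBBW22]. To our knowledge, the limit of empirical *optimal* kernels for data on submanifolds has not been determined.

We show that it depends on curvature. To see the mechanism, transport a uniform sample on the unit circle to the uniform law on the disc. Each sample point receives a thin cell of mass $1/m$. The opening angle of the cell is set by the gaps to the neighbouring points, and the relative fluctuations of these gaps do not decay. The radial distribution within a cell therefore stays random. This randomness averages out in the transport plan. The shadow multiplies two kernels, so it retains their covariance.

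Our main theorem identifies the random kernel on an arbitrary $C^2$ submanifold. The closest earlier object is the optimal allocation of Lebesgue measure to a Poisson process, due to Huesmann and Sturm [HS13]. Its uniqueness theory requires finite mean cost, which for the quadratic cost means dimension at least three; see [GHO21] for a regularity approach to the local structure of matchings. In our problem a continuum of quadratic costs share one set of weights. We require the weights to be stationary only modulo affine functions, which allows every dimension.

The proof uses the equality case of the Prékopa–Leindler inequality in place of cost estimates. This adapts Minkowski's uniqueness argument for polytopes, whose functional form appears in [CK15]. We also use strict concavity of $\log\det$ to exclude oscillating Hessians, in the spirit of [DF13].

### 1.1. Notation

- $\lambda(\theta)=\int\theta\,d\lambda$, and $\|\lambda\|_{BL}$ is the supremum of $|\lambda(\theta)|$ over 1-Lipschitz $\theta$ with $|\theta|\le1$.
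- $|E|$ is Lebesgue measure, and $B_R$ is the centred ball of radius $R$.
- For a symmetric matrix $A$, we write $A[\xi]=\langle A\xi,\xi\rangle$. We set $\det_+A=\det A$ if $A\succeq0$, and $\det_+A=0$ otherwise. This function is log-concave and nondecreasing.
- $\mathrm{II}_x$ is the second fundamental form at $x$.
- Point configurations carry the vague topology, and $\Rightarrow$ denotes convergence in law.

### 1.2. Preliminaries

All transports are for the quadratic cost. We use Brenier's theorem [Bre91], Alexandrov's theorem on second derivatives, and the Mecke formula for Poisson processes [LP17]. We also need the following two results.

**Theorem 1.1** (Prékopa–Leindler, Dubuc [Pré73, Dub77]). *Marginals of log-concave functions are log-concave. Moreover, let $H_0,H_{1/2},H_1\ge0$ be integrable functions on a Euclidean space such that*
$$H_{1/2}\Big(\frac{a+b}2\Big)\ge\sqrt{H_0(a)H_1(b)}\quad\text{for all }a,b,\qquad\int H_0=\int H_1>0.$$
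*Then $\int H_{1/2}\ge\int H_0$. If equality holds, there is a vector $\tau$ such that $H_\lambda=H_0(\cdot-\lambda\tau)$ a.e. for $\lambda=\frac12,1$.*

**Theorem 1.2** (Ergodic theorem [Kal02, Chapter 10]). *Let $\xi$ be a stationary random measure on $\mathbb R^k$ with finite intensity. Almost surely, $R^{-k}\xi(R\,\cdot)$ converges vaguely as $R\to\infty$ to a random multiple of Lebesgue measure. The mean of this multiple is the intensity.*

## 2. Limit and consistency of the empirical shadow

### 2.1. Empirical kernels

We begin with one source marginal $\sigma$ and one target $\mu$.

**Assumption 2.1.** The probability measure $\sigma$ has a density $r$ with respect to the volume of a bounded embedded $C^2$ submanifold $M\subset\mathbb R^d$ of dimension $1\le k<d$. The probability measure $\mu$ has a log-concave density $f$ on $\mathbb R^d$ with compact support $\Omega$.

Uniform laws on convex bodies, and Gaussians restricted to convex bodies, are admissible targets. We take $f$ upper semicontinuous. Let $\psi$ be the Brenier potential on $\Omega$ with $(\nabla\psi)_\#\mu=\sigma$, and put
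$$\varphi(x)=\max_{y\in\Omega}\{\langle x,y\rangle-\psi(y)\},\qquad\Phi_x=\{y\in\Omega:\varphi(x)+\psi(y)=\langle x,y\rangle\}.\tag{2.1}$$
The optimal plan from $\sigma$ to $\mu$ is unique, and its kernel $\kappa(\cdot|x)$ is concentrated on the convex set $\Phi_x$.

For $y\in\Phi_x$, the restriction of $\varphi-\langle\cdot,y\rangle$ to $M$ is minimal at $x$. Let $A_x(y)$ be its Hessian there, a quadratic form on $T_xM$. By Lemma 4.1, for $\sigma$-a.e. $x$ this form exists and is positive definite for $y$ in the relative interior of $\Phi_x$.

**Definition 2.2** (Balanced weight). Fix such an $x$, and let $\omega$ be a Poisson process on $T_xM$ with intensity $r(x)$. For $w:\omega\to\mathbb R$ and $z\in\omega$, set
$$L_z(y)=\Big\{a\in T_xM:\ z\text{ minimizes }w(\zeta)+\tfrac12A_x(y)[\zeta-a]\text{ over }\zeta\in\omega\Big\},$$
$$K_z(w)(dy)=r(x)\,|L_z(y)|\,\kappa(dy|x).\tag{2.2}$$
A random $w$ is a *balanced weight* if:

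1. the pair $(\omega,\ w\text{ modulo affine functions})$ is stationary;
2. almost surely, $w(z)=o(|z|^2)$ as $|z|\to\infty$;
3. almost surely, every $K_z(w)$ has mass one.

Adding an affine function to $w$ translates the cells $L_z(y)$, so it does not change $K_z(w)$.

Let $X^1,\dots,X^m$ be i.i.d. with law $\sigma$ and empirical measure $\sigma^m$. Let $\mu^n$ be the empirical measure of an independent i.i.d. sample from $\mu$. Throughout,
$$m\to\infty,\qquad n/m\to\infty.\tag{2.3}$$
We allow $n=\infty$, meaning $\mu^n=\mu$. The optimal plan from $\sigma^m$ to $\mu^n$ is almost surely unique. Write $\hat\kappa_j$ for its kernel at $X^j$.

**Theorem 2.3** (Local limit). *Under Assumption 2.1, a balanced weight exists for $\sigma$-a.e. $x$. There is a Borel map $K$ such that, for $\sigma$-a.e. $x$, every balanced weight satisfies $K_z(w)=K(x,\omega-z)$ for all $z\in\omega$, almost surely. With $\omega^0=\omega\cup\{0\}$,*
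$$\mathbb E\,K(x,\omega^0)=\kappa(\cdot|x).\tag{2.4}$$
*Let $X\sim\sigma$, and given $X=x$ let $\omega^0$ be as above. Under (2.3),*
$$\Big(X^1,\ \sum_j\delta_{(m^{1/k}(X^j-X^1),\,\hat\kappa_j)}\Big)\Rightarrow\Big(X,\ \sum_{z\in\omega^0}\delta_{(z,\,K(X,\omega^0-z))}\Big).\tag{2.5}$$
*In particular, $(X^1,\hat\kappa_1)\Rightarrow(X,K(X,\omega^0))$.*

The next theorem says when the limit is the population kernel.

**Theorem 2.4** (Curvature). *For $\sigma$-a.e. $x$ the following holds. If $\mathrm{II}_x=0$, then $K(x,\omega^0)=\kappa(\cdot|x)$ almost surely. If $\mathrm{II}_x\ne0$, then $K(x,\omega^0)\ne\kappa(\cdot|x)$ almost surely.*

We call $\sigma$ *flat* if $\mathrm{II}_x=0$ for $\sigma$-a.e. $x$.

### 2.2. The empirical shadow

Let $(\rho_i,\mu_i)$, $i=1,2$, satisfy Assumption 2.1, and index the associated objects by $i$. Let $(X_1^j,X_2^j)$, $j\le m$, be i.i.d. with law $\rho\in\Pi(\rho_1,\rho_2)$. Suppose each target sample is independent of these pairs and satisfies (2.3). Then
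$$\mathcal S(\rho^m;\boldsymbol\mu^{\boldsymbol n})=\frac1m\sum_j\hat\kappa_{1,j}\otimes\hat\kappa_{2,j}.$$

**Theorem 2.5** (Limit of the empirical shadow). *The following limits hold in $W_2$, in probability.*

*(i) Suppose that the law of $X_2$ given $X_1$ is almost surely atomless, or that the law of $X_1$ given $X_2$ is, or that one of $\rho_1,\rho_2$ is flat. Then $\mathcal S(\rho^m;\boldsymbol\mu^{\boldsymbol n})\to\mathcal S(\rho;\boldsymbol\mu)$.*

*(ii) Suppose that $\rho=(\mathrm{Id},F)_\#\rho_1$ for a $C^1$ diffeomorphism $F:M_1\to M_2$. Then*
$$\mathcal S(\rho^m;\boldsymbol\mu^{\boldsymbol n})\to\mathcal S^*:=\int\mathbb E\Big[K_1(x,\omega^0)\otimes K_2\big(F(x),DF(x)\omega^0\big)\Big]\,d\rho_1(x).\tag{2.6}$$

**Remark 2.6.** By (2.4), formula (2.6) transports each coordinate by its optimal plan. Hence $\mathcal S^*$ is also a projection of $\rho$ onto $\Pi(\mu_1,\mu_2)$. Let $V_i(y_i)=r_i|L_{i,0}(y_i)|$ be the normalized cell volumes in (2.2). Then
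$$\frac{d\mathcal S^*}{d\mathcal S(\rho;\boldsymbol\mu)}(y_1,y_2)=1+\operatorname{Cov}\big(V_1(y_1),V_2(y_2)\big),$$
where the covariance is computed at $x=\nabla\psi_1(y_1)$.

**Corollary 2.7** (Inconsistency). *Let $F=\mathrm{Id}$ and $\mu_1=\mu_2$. The empirical shadow converges to the shadow if and only if $\rho_1$ is flat.*

For example, let $\rho_1$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, and let $\mu_1$ be uniform on the unit ball. The shadow is the law of $(R_1X,R_2X)$ with $X,R_1,R_2$ independent. In the limit of the empirical shadows, the two radii are dependent. Both marginal plans are unique and are limits of their empirical versions, so stability of the plans does not imply stability of the shadow.

## 3. Application to Transfer Learning

In the model of [Kim26], source pairs satisfy $X_2=F(X_1)$. The target regression function is $T_2\circ F\circ T_1^{-1}$, where $T_i$ is the Brenier map from $\rho_i$ to $\mu_i$. If the source responses lie on a submanifold, then $T_2$ becomes a kernel, and the prediction at a target covariate $y$ is the law
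$$G(y)=\kappa_2\big(\cdot\,|F(\nabla\psi_1(y))\big).$$

An optimal dual solution of the empirical covariate problem divides $\Omega_1$ into Laguerre cells $\Lambda_1,\dots,\Lambda_m$, one for each source observation (see Section 4.1). The plug-in predictor is $\hat G(y)=\hat\kappa_{2,j}$ for $y\in\Lambda_j$. For known targets, it is exactly the conditional law of the response under the empirical shadow.

**Proposition 3.1** (Generalization error). *Let $\rho_1$ be atomless with bounded support, and let $\mu_1$ have a compactly supported log-concave density. Let $F$ be any Borel map such that $\rho_2=F_\#\rho_1$ and $\mu_2$ satisfy Assumption 2.1. Under (2.3) for both targets,*
$$\mathbb E\int W_2^2\big(\hat G(y),G(y)\big)\,d\mu_1(y)\longrightarrow\int\mathbb E\,W_2^2\big(K_2(x,\omega^0),\kappa_2(\cdot|x)\big)\,d\rho_2(x).$$
*The limit is zero if and only if $\rho_2$ is flat.*

The limiting error depends only on the two response laws. It is present even when the covariates are absolutely continuous and both targets are known.

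## 4. Proof for the limit of empirical kernels

### 4.1. Population and empirical plans

After a rotation, $M$ is locally a graph $g(s)=(s,h(s))$ over a ball $O'\subset\mathbb R^k$, with $h$ of class $C^2$ near $\overline{O'}$. In this section $r(s)$ denotes the density of $\sigma$ in this chart. Definition 2.2 is invariant under linear changes of coordinates, so we may work in $\mathbb R^k$.

Write $y=(p,t)\in\mathbb R^k\times\mathbb R^{d-k}$ and $u=\varphi\circ g$. By (2.1), $u+\frac C2|\cdot|^2$ is convex, with $C$ depending only on $h$ and $\Omega$. Wherever $u$ is twice differentiable, put
$$y_s(t)=\big(\nabla u(s)-Dh(s)^{\mathsf T}t,\ t\big),\qquad A_s(t)=D^2u(s)-\langle t,D^2h(s)\rangle.$$
If $y\in\Phi_{g(s)}$, then $s$ minimizes $u-\langle g,y\rangle$. Hence $\Phi_{g(s)}=y_s(N_s)$ for a compact convex set $N_s$ on which $A_s\succeq0$. We identify $\Phi_{g(s)}$ with $N_s$, and set $f_s=(f\circ y_s)\mathbf 1_{N_s}$.

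The next lemma is a Jacobian formula of a familiar kind; compare [MP20, BE23].

**Lemma 4.1.** *For a.e. $s$ with $r(s)>0$,*
$$r(s)\,\kappa(dt|g(s))=f_s(t)\det A_s(t)\,dt.\tag{4.1}$$
*The set $N_s$ has nonempty interior, and $f_s>0$ and $A_s\succ0$ in this interior.*

*Proof.* By Alexandrov's theorem and [Fed69, 3.1.16], $O'$ is covered up to a null set by countably many Borel sets on which $\nabla u$ agrees with a $C^1$ map whose derivative is $D^2u$. Let $E$ be a Borel subset of one of them.

On $\{s\in E,\ t\in N_s\}$, the map $(s,t)\mapsto y_s(t)$ has Jacobian $\det A_s(t)$. Almost every $y\in\Omega$ belongs to $\Phi_x$ only for $x=\nabla\psi(y)$. The area formula therefore gives, for continuous $\theta$,
$$\int_Er(s)\,\kappa(\theta|g(s))\,ds=\int_{\{\nabla\psi\in g(E)\}}\theta\,d\mu=\int_E\int\theta(y_s(t))f_s(t)\det A_s(t)\,dt\,ds.$$
This proves (4.1). In particular $N_s$ has positive volume, and $A_s$ is positive definite somewhere on $N_s$. Being affine and semidefinite on $N_s$, it is positive definite throughout the interior.

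Finally, $\mu(\partial\Omega)=0$, so almost every fibre meets $\operatorname{int}\Omega$. Its relative interior then lies in $\operatorname{int}\Omega$, where $f>0$. ∎

For $b\in\mathbb R^m$, let $j_b(y)$ be the least index maximizing $\langle X^j,y\rangle-b_j$. Choose measurably an optimal dual vector $b$ for the pair $(\sigma^m,\mu^n)$, and define
$$\Lambda_j=\{y\in\Omega:j_b(y)=j\},\qquad\psi_m(y)=\max_j\{\langle X^j,y\rangle-b_j\}.$$
Normalize $b$ so that $\psi_m$ and $\psi$ agree at a fixed point of $\Omega$.

**Lemma 4.2.** *The empirical optimal plan is almost surely unique, and*
$$\frac1m\sum_j\mathbb E\big\|\hat\kappa_j-m\mu|_{\Lambda_j}\big\|_{BL}\to0.\tag{4.2}$$
*Moreover, $\psi_m\to\psi$ uniformly on $\Omega$, in probability. These statements need only that $\sigma$ is atomless with bounded support.*

*Proof.* For $n=\infty$, Brenier's theorem gives uniqueness and $\hat\kappa_j=m\mu|_{\Lambda_j}$. Let $n<\infty$, and condition on the distinct points $X^j$.

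Join each target point $y$ to all indices maximizing $\langle X^j,y\rangle-b_j$. A cycle in this bipartite graph would impose a nontrivial linear equation, not involving $b$, on the target sample. So the graph is almost surely a forest. The optimal plan is therefore unique, and at most $m-1$ target points have more than one neighbour. Thus
$$\sum_j\big\|m^{-1}\hat\kappa_j-\mu^n|_{\Lambda_j}\big\|_{BL}\le2m/n.$$

On any $n$ points, there are at most $\binom{n+m}m$ different assignments $j_b$ as $b$ varies. Indeed, replacing $b_j$ by $b_j+j\delta$ with $\delta>0$ small removes all ties without changing the assignment. So $j_b$ is the unique optimal assignment with its occupation numbers, and is determined by them.

Let $\mathcal N$ be a finite $\delta$-net, in the uniform norm, of the test functions defining $\|\cdot\|_{BL}$ on $\Omega$. The functions $y\mapsto\theta_{j_b(y)}(y)$, with $b\in\mathbb R^m$ and $\theta_1,\dots,\theta_m\in\mathcal N$, have at most $\binom{n+m}m(\#\mathcal N)^m$ restrictions to any $n$ points. Symmetrization and the sub-Gaussian maximal inequality give
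$$\mathbb E\sum_j\big\|(\mu^n-\mu)|_{\Lambda_j}\big\|_{BL}\le2\delta+2\sqrt{\frac2n\log\Big(2\binom{n+m}m(\#\mathcal N)^m\Big)}.$$
The square root tends to zero by (2.3), which proves (4.2).

It follows that $(\nabla\psi_m)_\#\mu=\sum_j\mu(\Lambda_j)\delta_{X^j}\to\sigma$ in probability. The $\psi_m$ are convex and uniformly Lipschitz. The Arzelà–Ascoli theorem and uniqueness in Brenier's theorem give the last claim. ∎

### 4.2. Uniqueness for balanced weights

Fix $s$ as in Lemma 4.1, and write $r,N,A,\kappa$ for the corresponding objects. Let $\nu=dq\,f_s(t)\,dt$ on $\mathbb R^k\times N$. For $w:\omega\to\mathbb R$, define
$$C_z(w)=\Big\{(q,t)\in\mathbb R^k\times N:\ z\text{ minimizes }w(\zeta)+\tfrac12A(t)[\zeta]-\langle q,\zeta\rangle\text{ over }\omega\Big\}.$$
For $t\in\operatorname{int}N$, its slice at $t$ is $A(t)L_z(t)$. By (4.1), $K_z(w)$ is the $t$-marginal of $\nu|_{C_z(w)}$.

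The cells are compact, because $z$ is interior to the convex hull of $\omega$. They overlap in null sets. The expression being minimized is jointly affine in $(w,q,t)$, so the cells are convex and
$$\tfrac12C_z(w)+\tfrac12C_z(w')\subset C_z\big(\tfrac12(w+w')\big).\tag{4.3}$$

**Lemma 4.3.** *For almost every $\omega$ the following holds. If $w(z)=\frac12D[z]+o(|z|^2)$ for a symmetric matrix $D$, then for every bounded Borel $\theta\ge0$,*
$$\limsup_{R\to\infty}\frac1{|B_R|}\sum_{z\in\omega\cap B_R}K_z(w)(\theta)\le\int\theta f_s\det{}_+(A+D)\,dt.$$

*Proof.* Almost surely, $\omega/R$ becomes dense in every bounded set. Let $\Gamma_R(t)$ be the set of $q$ such that $(Rq,t)\in C_z(w)$ for some $z\in\omega\cap B_R$. For such $q$, a point $\zeta_R\in B_1$ minimizes over $\omega/R$ the function
$$\tfrac12(A(t)+D)[\zeta]-\langle q,\zeta\rangle+o(1).$$
The error is uniform on bounded sets and does not depend on $q$ or $t$.

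Comparison with a point of $\omega/R$ within distance $\frac12$ of $\zeta_R+q/|q|$ shows that $\Gamma_R(t)$ is bounded, uniformly in $t$ and large $R$. If $q$ is a limit point of these sets as $R\to\infty$, then $\frac12(A(t)+D)[\cdot]-\langle q,\cdot\rangle$ has a global minimum in $\overline{B_1}$. This forces $A(t)+D\succeq0$ and $q\in(A(t)+D)\overline{B_1}$.

The normalized sum in the statement equals $|B_1|^{-1}\int\theta f_s|\Gamma_R(t)|\,dt$. The reverse Fatou lemma concludes the proof. ∎

The next lemma contains all our uses of Theorem 1.1. Put
$$I(D)=\int f_s\det{}_+(A+D)\,dt,\qquad\text{so that }I(0)=r.$$

**Lemma 4.4.**

*(i) If $D$ is an integrable random symmetric matrix with $\mathbb ED\preceq0$ and $I(D)\ge r$ almost surely, then $D=0$ almost surely.*

*(ii) Suppose $w$ satisfies conditions 1 and 2 of Definition 2.2, and $\nu(C_z(w))\ge1$ for all $z$. Then $w$ is balanced, and for bounded Borel $\theta$, almost surely,*
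$$|B_R|^{-1}\sum_{z\in\omega\cap B_R}K_z(w)(\theta)\to r\,\kappa(\theta).\tag{4.4}$$

*(iii) If $w,w'$ are balanced weights on the same $\omega$, jointly stationary modulo affine functions, then $K_z(w)=K_z(w')$ for all $z$, almost surely.*

*Proof.* (i) The function $\log I$ is concave, nondecreasing and finite near $0$. It therefore has a supergradient $\Sigma\succeq0$ at $0$. We have
$$0\le\log(I(D)/r)\le\operatorname{tr}(\Sigma D),\qquad\mathbb E\operatorname{tr}(\Sigma D)\le0.$$
So $\operatorname{tr}(\Sigma D)=0$ almost surely, and concavity gives $I(D)=I(D/2)=r$.

Apply Theorem 1.1 to $H_\lambda=f_s\det_+(A+\lambda D)$. Equality holds, so $H_\lambda=H_0(\cdot-\lambda\tau)$ a.e. The essential support of $H_0$ is $N$, and $H_1$ vanishes outside $N$. Thus $N+\tau\subset N$, and $\tau=0$ by compactness. At some interior $t$, the three matrices $A(t)+\lambda D$, $\lambda=0,\frac12,1$, are then positive definite with the same determinant. Strict concavity of $\log\det$ gives $D=0$.

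(ii) We first note that stationary marks $a_z\ge0$ vanish if their spatial average is almost surely zero. Indeed, the expectation of $|B_R|^{-1}\sum_{z\in\omega\cap B_R}\min(a_z,1)$ does not depend on $R$, and it tends to zero by uniform integrability of the normalized Poisson counts.

By Lemma 4.3 with $D=0$ and $\theta=1$, this applies to $a_z=\nu(C_z(w))-1$. Hence $w$ is balanced. For $0\le\theta\le1$, applying Lemma 4.3 to $\theta$ and to $1-\theta$ gives (4.4).

(iii) Let $\bar w=(w+w')/2$. By (4.3) and Theorem 1.1, $\nu(C_z(\bar w))\ge1$. By (ii), equality holds for every $z$. The equality case of Theorem 1.1 shows that $K_z(w')$ and $K_z(\bar w)$ are the translates of $K_z(w)$ by $\tau_z$ and $\tau_z/2$, for some $\tau_z\in\mathbb R^{d-k}$. With $\theta(t)=|t|^2$,
$$\tfrac12K_z(w)(\theta)+\tfrac12K_z(w')(\theta)-K_z(\bar w)(\theta)=\tfrac14|\tau_z|^2.$$
By (4.4) for the three weights, these stationary marks have spatial average zero. Hence every $\tau_z$ vanishes. ∎

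### 4.3. Proof of Theorem 2.3

Let $\varepsilon=m^{-1/k}$. Let $O$ be a ball compactly contained in $O'$, and let $s$ be uniform on $O$ and independent of the samples. Define $\varphi_m$ from $\psi_m$ as in (2.1), and put $u_m=\varphi_m\circ g$. The $u_m$ are uniformly bounded, and they converge uniformly to $u$ in probability.

Write $X^j=g(s_j)$ for the sample points in the chart, and set
$$\omega_m=\Big\{\frac{s_j-s}\varepsilon\Big\},\qquad v_m(z)=\frac{u_m(s+\varepsilon z)-u_m(s)-\varepsilon\langle\nabla u_m(s),z\rangle}{\varepsilon^2}.$$
Mark the $j$-th point with $\hat\kappa_j$. Given the samples, this point lies in $B_R$ with probability at most $|B_R|/(m|O|)$. By (4.2), the marks $m\mu|_{\Lambda_j}$ therefore produce the same limits.

**Step 1: stationary limits.** The function $v_m+\frac C2|\cdot|^2$ is convex, nonnegative and zero at the origin. For $e\in\mathbb R^k$ and $\chi\in C_c^2(O')$, moving the second difference onto $\chi$ gives
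$$\mathbb E\int\chi(a)\,\frac{u_m(a+\varepsilon e)+u_m(a-\varepsilon e)-2u_m(a)}{\varepsilon^2}\,da\to\int u\,\partial_e^2\chi.\tag{4.5}$$
The quotient is at least $-C|e|^2$. Choosing $\chi\ge\mathbf 1_O$ shows that $\mathbb E[v_m(e)+v_m(-e)]$ is bounded in $m$. By convexity, $(v_m)$ is tight for locally uniform convergence.

Pass to a subsequence along which $s$, the marked process $\omega_m$ and $v_m$ converge jointly in law to $(s,\omega,(\hat K_z)_{z\in\omega},v)$. Each $\hat K_z$ is a probability measure. By Lebesgue differentiation and Poisson approximation, $\omega$ is Poisson with intensity $r(s)$ given $s$.

Replacing $s$ by $s+\varepsilon a$ changes its law by $O(\varepsilon)$ in total variation. It shifts $\omega_m$ and $v_m$ by $a$, the latter modulo an affine function. Thus, given $s$, the marked process and $v$ modulo affine functions are jointly stationary.

**Step 2: growth.** By Fatou's lemma and (4.5), the measure $\mathbb E[v(e)+v(-e)\mid s]\,ds$ on $O$ is at most the distributional derivative $\partial_e^2u$. Comparing absolutely continuous parts gives
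$$\mathbb E[v(e)+v(-e)\mid s]\le D^2u(s)[e]\quad\text{for a.e. }s.\tag{4.6}$$
Given $s$, the distributional derivative $\partial_e^2v$ is a stationary random measure bounded below by $-C|e|^2dz$. Its intensity is the left side of (4.6), because the second difference is the convolution of $\partial_e^2v$ with a probability measure.

Apply Theorem 1.2 in finitely many directions $e$ and polarize. The Hessians of $v^R=R^{-2}v(R\,\cdot)$ converge vaguely to $H\,dz$, where $H$ is a random matrix with $\mathbb E[H\mid s]\preceq D^2u(s)$.

The convex functions $v^R+\frac C2|\cdot|^2$ are nonnegative and vanish at $0$, and their Laplacians have locally bounded mass. By the divergence theorem and convexity, they are locally uniformly bounded, hence precompact. Every limit of $v^R$ is $\frac12H[\cdot]$ plus an affine function. That affine function is zero, since the limit vanishes at $0$ and is at least $-\frac C2|\cdot|^2$.

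Therefore $w=v-\frac12D^2u(s)[\cdot]$ satisfies
$$w(z)=\tfrac12D[z]+o(|z|^2),\qquad D=H-D^2u(s),\qquad\mathbb E[D\mid s]\preceq0.\tag{4.7}$$

**Step 3: cells.** We claim that, almost surely,
$$\hat K_z\le K_z(w)\quad\text{for all }z\in\omega.\tag{4.8}$$
Use the marks $m\mu|_{\Lambda_j}$, and a Skorokhod representation that also includes $\psi_m\to\psi$. The base points are now $s^{(m)}\to s$. Let $z_m\in\omega_m$ tend to $z$, and let $\Lambda$ be the cell of $x_m=g(s^{(m)}+\varepsilon z_m)$. Change variables from $y=(p,t)$ to $(q,t)$, where
$$q=\varepsilon^{-1}\big(p+Dh(s^{(m)})^{\mathsf T}t-\nabla u_m(s^{(m)})\big),\qquad m\,dy=dq\,dt.$$

If $y\in\Lambda$, then $x_m$ minimizes $\varphi_m-\langle\cdot,y\rangle$. By Taylor's formula, $z_m$ then minimizes
$$v_m(\zeta)-\tfrac12\langle t,D^2h(s)\rangle[\zeta]-\langle q,\zeta\rangle+o(1),$$
with an error that is locally uniform in $\zeta$ and uniform in $y$. In particular, the cells stay bounded in the coordinates $(q,t)$.

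Consider any subsequential limit $(y,q,t)$ of points of these cells. Uniform convergence of the potentials gives $y\in\Phi_{g(s)}$, so $t\in N_s$ and $y=y_s(t)$. Passing to the limit in the minimization gives $(q,t)\in C_z(w)$. Since $f$ is bounded and upper semicontinuous, the reverse Fatou lemma yields, for continuous $\theta\ge0$,
$$\hat K_z(\theta)=\lim m\int_\Lambda\theta f\,dy\le\int_{C_z(w)}\theta(y_s(t))f_s(t)\,dq\,dt.$$
This is (4.8).

**Step 4: identification.** Condition on $s$ with $r(s)>0$. By (4.8), every cell has $\nu$-mass at least one. Lemma 4.3 and (4.7) give $I(D)\ge r(s)$, so $D=0$ by Lemma 4.4(i). By Lemma 4.4(ii), $w$ is balanced. Both sides of (4.8) are then probability measures, so $\hat K_z=K_z(w)$.

Any two balanced weights can be realized on the same $\omega$, conditionally independently given $\omega$. This coupling is stationary, so their marks agree by Lemma 4.4(iii). Hence all subsequential limits of the marked process have the same law. Applied to two copies of one limit, the same argument shows that $\hat K_z=\mathcal M(s,\omega,z)$ for a Borel map $\mathcal M$.

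By stationarity,
$$\mathbb E\sum_{z\in\omega}\delta_{(z,\,s,\,\omega-z,\,\hat K_z)}=dz\otimes P^0$$
for a finite measure $P^0$. By Fubini's theorem, for some $z_0$ the measure $P^0$ is concentrated on the graph of $K(s,\omega^0):=\mathcal M(s,\omega^0+z_0,z_0)$. Consequently $\hat K_z=K(s,\omega-z)$ for all $z$, almost surely. Taking expectations in (4.4) and using the Mecke formula gives (2.4).

**Step 5: the view from a sample point.** Let $\Xi$ be a bounded continuous function of a location and a marked configuration, vanishing for locations outside a compact subset of $O$. Let $\eta\in C_c(\mathbb R^k)$ have integral one. Exchangeability and integration in $s$ show that, for large $m$, the expectation of $\Xi$ at the first sample point equals
$$|O|\ \mathbb E\sum_{z\in\omega_m}\eta(z)\,\Xi(s+\varepsilon z,\omega_m-z).$$
Here configurations carry their marks, and $\Xi$ counts as zero outside the chart.

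The numbers of points in $\operatorname{supp}\eta$ are uniformly integrable, since they converge in law and their means converge to the mean of the limit. By the Mecke formula, the expression tends to $\int_Or(s)\,\mathbb E\,\Xi(s,\omega^0)\,ds$, with marks $K(s,\omega^0-z)$.

Finally, $\varepsilon^{-1}(g(s+\varepsilon z)-g(s))\to Dg(s)z$ locally uniformly, and the maps $K$ from different charts agree a.e. by uniqueness. A partition of unity gives (2.5). ∎

### 4.4. Proof of Theorem 2.4

In the chart, $\mathrm{II}_x=0$ means $D^2h(s)=0$, that is, $A$ is constant. Then $|L_z(t)|$ does not depend on $t$, and balance gives $K_z(w)=\kappa$.

Suppose now that $A$ is not constant. Fix a compact segment in $\operatorname{int}N$ along which $A=A_0+\lambda\dot A$, $0\le\lambda\le1$, with $\dot A\ne0$. We show that $K_z(w)=\kappa$ would force an algebraic relation among finitely many Poisson points, not involving the weights.

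If $K_z(w)=\kappa$, the slice of $C_z(w)$ at $t$ has volume $\det A(t)/r$ for a.e. $t\in N$. By convexity of the cell, the slice volume is continuous in $\operatorname{int}N$, so this holds along the whole segment. After translation by $-A(t)z$, the slice is
$$\big\{q:\ \langle q,\xi\rangle\le w(z+\xi)-w(z)+\tfrac12A(t)[\xi]\ \text{ for all }\xi\in\omega-z\big\}.$$
On the segment, $A$ is uniformly positive definite, while $w$ is subquadratic. Hence finitely many nonzero vectors $\xi_1,\dots,\xi_J\in\omega-z$ define all these slices. Write $\xi_i=\ell_ie_i$ with $\ell_i>0$ and $|e_i|=1$. The slices take the form
$$\{q:\langle q,e_i\rangle\le\beta_i^0+\lambda\beta_i^1,\ i\le J\},\qquad\beta_i^1=\tfrac12\ell_i\dot A[e_i].$$
Only $\beta^0$ depends on $w$.

For fixed directions $e_i$, each vertex of the polytope $\{q:\langle q,e_i\rangle\le\beta_i\}$ is one of finitely many linear functions of $\beta$. By triangulation, its volume is given by one of finitely many homogeneous polynomials of degree $k$ in $\beta$, and this family depends only on the directions. One of these polynomials, say $P$, applies for infinitely many $\lambda$. Thus
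$$P(\beta^0+\lambda\beta^1)=\det(A_0+\lambda\dot A)/r$$
identically in $\lambda$, and $P\ne0$. Comparing the coefficients of $\lambda^k$ eliminates the weights:
$$P\big(\tfrac12\ell_1\dot A[e_1],\dots,\tfrac12\ell_J\dot A[e_J]\big)=\det\dot A/r.\tag{4.9}$$

For almost every choice of directions, all $\dot A[e_i]$ are nonzero. The left side of (4.9) is then a nonconstant polynomial in the lengths $\ell_i$. So the tuples $(\xi_1,\dots,\xi_J)$ satisfying one of these equations form a semialgebraic set of Lebesgue measure zero.

By the multivariate Mecke formula, almost surely no such tuple occurs, for any $J$ and any $z\in\omega$. Hence $K_z(w)\ne\kappa$ for all $z$. By the Mecke formula again, $K(x,\omega^0)\ne\kappa$ almost surely. ∎

## 5. Proof for the shadow and transfer learning

### 5.1. Proofs of Theorem 2.5 and Corollary 2.7

*Proof of Theorem 2.5.* Fix $\theta\in C(\Omega_1\times\Omega_2)$, and let $\Theta_j=(\hat\kappa_{1,j}\otimes\hat\kappa_{2,j})(\theta)$. These variables are bounded and exchangeable. If $(\Theta_1,\Theta_2)$ converges in law to an i.i.d. pair, then $m^{-1}\sum_j\Theta_j$ converges in $L^2$ to the limiting mean. Since the supports are compact, this suffices for convergence in $W_2$.

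For $i,j\in\{1,2\}$, consider the configuration of $i$-th coordinates, centred at $X_i^j$ and magnified by $m^{1/k_i}$. By Theorem 2.3, in any joint subsequential limit, the limit of $\hat\kappa_{i,j}$ is $K_i$ evaluated at the corresponding point and configuration. It remains to find the joint law of the four configurations, given the first two observations.

On bounded sets, each configuration is determined by the observations whose $i$-th coordinate falls in a ball of radius $Rm^{-1/k_i}$. For almost every centre, this event has probability $O(1/m)$. By Poisson approximation, configurations are asymptotically independent if their events intersect pairwise with probability $o(1/m)$. The two events for the same $i$ are eventually disjoint.

(i) Suppose the conditional law $\rho(\cdot|x_1)$ is atomless. By Lebesgue differentiation, for $\rho_1$-a.e. $x_1$ and every $Q$ in a countable base of open sets of $M_2$,
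$$m\,\rho\big(B(x_1,Rm^{-1/k_1})\times Q\big)\to|B_R|\,r_1(x_1)\,\rho(Q|x_1).$$
Let $Q$ shrink to any point $x_2\in M_2$. This gives
$$\rho\big(B(x_1,Rm^{-1/k_1})\times B(x_2,Rm^{-1/k_2})\big)=o(1/m).$$
The four limiting configurations are therefore conditionally independent. By (2.4), the limiting mean is $\mathcal S(\rho;\boldsymbol\mu)(\theta)$. The other atomless case is symmetric.

If $\rho_1$ is flat, then $K_1=\kappa_1$ by Theorem 2.4. Only the two configurations with $i=2$ matter. They are asymptotically independent, and (2.4) gives the same conclusion. The case of flat $\rho_2$ is symmetric.

(ii) The two configurations with $i=1$ are asymptotically independent. Since $F$ is a $C^1$ diffeomorphism, the limiting configuration at $F(x)$ is the image under $DF(x)$ of the one at $x$. The limiting pair is thus i.i.d. with mean $\mathcal S^*(\theta)$. ∎

*Proof of Corollary 2.7.* By (2.4) and (2.6), for $\theta\in C(\Omega_1)$,
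$$\big(\mathcal S^*-\mathcal S(\rho;\boldsymbol\mu)\big)(\theta\otimes\theta)=\int\operatorname{Var}\big(K_1(x,\omega^0)(\theta)\big)\,d\rho_1(x).$$
If this vanishes for a countable dense set of $\theta$, then $K_1=\kappa_1$ almost surely. By Theorem 2.4, $\rho_1$ is flat. The converse is Theorem 2.5(i). ∎

### 5.2. Proof of Proposition 3.1

Let $Y\sim\mu_1$ be independent of the samples, and put $\Gamma(x)=\kappa_2(\cdot|F(x))$. By Lemma 4.2 and convexity, $\nabla\psi_{1,m}(Y)\to\nabla\psi_1(Y)$ in probability. Also, (4.2) gives
$$\mathbb E\sum_j\big|\mu_1(\Lambda_j)-1/m\big|\to0.\tag{5.1}$$
Since $\nabla\psi_{1,m}=X_1^j$ a.e. on $\Lambda_j$, the unconditional law of $\nabla\psi_{1,m}(Y)$ tends to $\rho_1$ in total variation. Lusin's theorem applied to $\Gamma$ now yields
$$W_2\big(\Gamma(\nabla\psi_{1,m}(Y)),G(Y)\big)\to0\quad\text{in probability}.$$

All these distances are bounded. By (5.1) and exchangeability, the expected generalization error equals
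$$\mathbb E\sum_j\mu_1(\Lambda_j)\,W_2^2\big(\hat\kappa_{2,j},\kappa_2(\cdot|X_2^j)\big)+o(1)=\mathbb E\,W_2^2\big(\hat\kappa_{2,1},\kappa_2(\cdot|X_2^1)\big)+o(1).$$
The law of $X_2^1$ does not depend on $m$. Theorem 2.3, together with Lusin's theorem for $x\mapsto\kappa_2(\cdot|x)$, gives the stated limit. By Theorem 2.4, it vanishes exactly when $\rho_2$ is flat. ∎

## 6. Conclusion

For data on a curved submanifold, empirical optimal kernels keep a dependence on the microscopic arrangement of the sample. We have identified this dependence through a balancing problem for the Poisson process. It averages out of the shadow under atomless noise. It can survive in the shadow of a noiseless model, and it always survives in the plug-in predictor when the response manifold is curved.

Two directions remain open. The first concerns the hypotheses. Our identification of the limit uses log-concavity and compact support of the targets, as well as $n/m\to\infty$. When $n$ and $m$ are comparable, the target sample should enter the local problem as a second point process, and Theorem 1.1 no longer applies to the cells.

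The second concerns formula (2.6). For $F=\mathrm{Id}$ and equal targets, curvature forces $\mathcal S^*$ to differ from the shadow. For a general diffeomorphism between curved manifolds, we have not determined whether the covariance in Remark 2.6 can vanish identically.
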